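\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bR}{\mathbf{R}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Avoiding Cycle-Skipping with a Quadratic Objective:\\ necessary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares inversion of wave data is prone to spurious local minima (``cycle-skipping''). Many proposed remedies, Wavefield Reconstruction Inversion among them, substitute another objective that is still quadratic in the data. It has been asserted that such an objective can succeed only if it is smooth jointly in model and data. This paper proves first-order forms of that assertion, for objectives that must tolerate arbitrary noise of a fixed small size. With one unknown parameter, absence of spurious local minima bounds the variation of the objective, uniformly in data and wavelength. With finitely many parameters, and data that decorrelate as the model changes, absence of spurious stationary points bounds the gradient for all data by the gradient for noise-free data. It follows that Wavefield Reconstruction Inversion with a known source has spurious stationary points for some noisy data of this kind at short wavelength, in any space dimension, and for every wavelength-independent Hilbert norm on sources that makes the modeling operator bounded. Finally, consider forms of the type studied by Stolk and Symes, defined by an operator bounded on $L^2$ and $H^1$. Under an embedding condition on the kinematics, absence of spurious stationary points forces that operator to be asymptotically pseudodifferential, with Lipschitz symbol. Joint smoothness is not assumed.
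\end{abstract}

\section{Introduction}

Full waveform inversion (FWI) estimates a vector $c$ of material parameters by minimizing $\|d-s(c)\|^2$, where $d$ is recorded wave data and $s(c)$ is its simulation. For large problems only local optimization is affordable. When the wavelength $\lambda$ is short, local optimization tends to stop far from the model that produced the data, a failure known as cycle-skipping \citep{VO09}.

A large family of alternatives introduces extra unknowns that enter the simulation linearly, and penalizes them quadratically. Wavefield Reconstruction Inversion (WRI) adds a distributed source \citep{LH13}. Related methods penalize this source according to its distance from the physical one \citep{HNS18,RLWH21}. Differential semblance, in its linearized form, treats the reflectivity in a similar way \citep{Sy08}. In each case, elimination of the extra unknowns leaves an objective $J[c,d]$ that is a polynomial of degree two in $d$.

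Whether such an objective avoids cycle-skipping has been decided one example at a time. \citet{Sy20a} showed that WRI fails for a 1D acoustic transmission problem. A penalty on time lag succeeds for noise-free single-trace data \citep{Sy20b,Sy21}, and differential semblance succeeds asymptotically for layered media \citep{Sy99}. \citet{LY24} find a convex limit of WRI when the wavefields are confined to a space spanned by the measurements. The closest general result is that of \citet{SS03}. It concerns forms
\begin{equation}
\label{eqn:form}
J[c,d]=\ip{G[c]d}{A\,G[c]d},
\end{equation}
in which $G[c]$ is a sufficiently rich family of elliptic Fourier integral operators. If $J$ is infinitely differentiable jointly in $c$ and $d\in L^2$, then $A$ must be pseudodifferential.

That theorem says nothing about minima. \citet{Sy20a} makes the connection by asserting that smoothness is necessary for stable and reliable local optimization, and proposes that other versions of WRI be examined in this light. The assertion is not obvious, since a function may be very steep and still have a single minimum. I know of no proof of it.

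The main result of this paper is that the assertion is true to first order, in senses made precise below, once ``stable'' is taken to mean tolerance of every noise vector of norm at most $\eta$. The number $\eta>0$ may be as small as one likes.

For one parameter, absence of spurious local minima bounds the total variation of $J$, measured uniformly over the unit ball of data, by $16\eta^{-2}\sup|J|$ (Theorem \ref{thm:one}). For several parameters I assume that there are no spurious stationary points, and that data from separated models are nearly orthogonal. Then the gradient for arbitrary data is at most $9\eta^{-2}$ times the largest gradient for noise-free data (Theorem \ref{thm:harnack}). If $J$ is also homogeneous in $d$, its variation is bounded independently of wavelength along certain paths of macroscopic extent (Theorem \ref{thm:path}). These three theorems allow the objective to be tuned to the wavelength in any way, and use no particular wave equation.

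Two applications follow. Theorem \ref{thm:wri} shows, for decorrelating data, that no fixed change of norms rescues WRI so long as the source is known and the modeling operator is bounded. Theorem \ref{thm:psido} obtains a conclusion of Stolk--Symes type with absence of cycle-skipping as the hypothesis, in place of smoothness. It requires an embedding condition on the kinematics of $G$, and either boundedness of $A$ on $H^1$ or success of the objective along coordinate lines. The symbol obtained is Lipschitz, and examples show that it need not be better.

The next section fixes definitions. The third and fourth sections treat one and several parameters, and the fifth and sixth give the two applications. The paper closes with examples and a discussion of the hypotheses. Two longer arguments are placed in appendices.

\section{Quadratic Objectives}

Data lie in a real Hilbert space $H$ with norm $\|\cdot\|$; a complex space is regarded as a real one. Let $D$ be a Hilbert space, densely and continuously embedded in $H$. The usual choice is $H=L^2$, $D=H^1$. For band-limited or sampled data one takes $D=H$.

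Models lie in a compact convex set $\Omega\subset\bR^n$ with nonempty interior $\Omega^\circ$. The closed ball of radius $r$ about $c$ is written $\mathcal{B}(c,r)$. Noise-free data are given by a continuous map $s:\Omega\to D$, scaled so that $\|s(c)\|\le1$.

A {\em quadratic objective} is a function
\[
J[c,d]=\ip{d}{Q[c]d}+2\ip{f[c]}{d}+J[c,0],
\]
continuous in $c$, with $Q[c]$ bounded and symmetric and $f[c]\in H$. For a function $P$ on $D$, set
\[
\tn{P}=\sup\{|P(d)|: d\in D,\ \|d\|\le1\}.
\]
Assume that $M=\sup_c\tn{J[c,\cdot]}$ is finite. This number only fixes the scale of $J$.

Call $J$ {\em differentiable} if its gradient $\nabla J$ with respect to $c$ exists and is continuous on $\Omega\times D$. This is a mild requirement, since derivatives are taken only at regular data and no bound is imposed on them. Write $\partial_v=v\cdot\nabla$. A model $c$ is {\em stationary} for $d$ if $\nabla J[c,d]\cdot(c'-c)\ge0$ for all $c'\in\Omega$. In $\Omega^\circ$ this means that $\nabla J=0$. Local minimizers on the boundary, like those found by \citet{Sy20a}, are also stationary.

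Let $0<\eta\le1$ and $\delta>0$. A differentiable objective is {\em $(\eta,\delta)$-reliable} if
\begin{quote}
for every target $c_*\in\Omega$ and every noise vector $e\in D$ with $\|e\|\le\eta$, all stationary points of $J[\cdot,s(c_*)+e]$ lie in $\mathcal{B}(c_*,\delta)$.
\end{quote}
An objective, differentiable or not, is {\em weakly $(\eta,\delta)$-reliable} if the same holds for all local minimizers, strict or not. The tolerance $\delta$ need not shrink with the wavelength.

Some results use a property of the data. Say that $s$ is {\em $(\epsilon,\ell)$-decorrelated} if
\[
|\ip{s(c)}{s(c')}|\le\epsilon \quad\mbox{whenever } |c-c'|\ge\ell.
\]
In the example of \citet{Sy20a} this holds with $\epsilon=0$ and $\ell=O(\lambda)$. More generally, suppose that
\[
s(c)(x,t)=a(c,x)\,w_\lambda(t-\tau(c,x)).
\]
Here $x$ ranges over source-receiver pairs in a space of finite measure, $a$ is bounded, $\tau$ is continuous in $c$, and $w_\lambda$ has unit norm and support in $[0,\lambda]$. The correlation is at most a constant times the measure of $\{x:|\tau(c,x)-\tau(c',x)|\le\lambda\}$. Suppose that distinct models give different travel times for almost every $x$. Then compactness of $\Omega$ and dominated convergence show that $s$ is $(\epsilon,\ell)$-decorrelated for any given $\epsilon,\ell>0$, once $\lambda$ is small.

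\section{Global Behaviour in One Parameter}

In one parameter, absence of spurious minima means monotonicity on either side of the target. An increment of $J$ therefore has one sign on a ball of data and the opposite sign on another. A quadratic polynomial with this property is controlled by its values at the two centers.

\begin{theorem}
\label{thm:one}
Let $\Omega=[c_{\min},c_{\max}]$, and let $J$ be weakly $(\eta,\delta)$-reliable. Set $g(c)=J[c,s(c_{\min})]-J[c,s(c_{\max})]$. If $c_{\min}+\delta\le c<c'\le c_{\max}-\delta$, then
\begin{equation}
\label{eqn:incr}
\tn{J[c',\cdot]-J[c,\cdot]}\le\frac{4}{\eta^2}\,(g(c')-g(c)).
\end{equation}
Consequently, for any $c_0<\dots<c_N$ in that interval,
\begin{equation}
\label{eqn:bv}
\sum_{i=1}^N\tn{J[c_i,\cdot]-J[c_{i-1},\cdot]}\le\frac{16M}{\eta^2}.
\end{equation}
\end{theorem}

\begin{proof}
Write $P=J[c',\cdot]-J[c,\cdot]$, $s_-=s(c_{\min})$ and $s_+=s(c_{\max})$. Suppose that $d\in D$, $\|d-s_-\|\le\eta$ and $P(d)\le0$. The minimum of $J[\cdot,d]$ over $[c,c_{\max}]$ is then attained to the right of $c$. That point is a local minimizer more than $\delta$ from the target $c_{\min}$, contrary to hypothesis. So $P>0$ on the $\eta$-ball about $s_-$. Likewise $P<0$ on the $\eta$-ball about $s_+$.

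Any $d\in D$ with $\|d\|\le1$ can be written $d=s_-+tu$, with $\|u\|=1$ and $0\le t\le2$. If $t\le\eta$, then $P(d)>0$. If $t>\eta$, quadratic interpolation at $-\eta,0,\eta$ gives
\[
P(d)=\frac{t(t+\eta)}{2\eta^2}P(s_-+\eta u)+\frac{t(t-\eta)}{2\eta^2}P(s_--\eta u)-\frac{t^2-\eta^2}{\eta^2}P(s_-).
\]
The first two terms are positive. In either case $P(d)\ge-4\eta^{-2}P(s_-)$. The same argument at $s_+$ gives $P(d)\le-4\eta^{-2}P(s_+)$. Since $P(s_-)-P(s_+)=g(c')-g(c)$, this proves (\ref{eqn:incr}). Summing and using $|g|\le2M$ gives (\ref{eqn:bv}).
\end{proof}

The supremum over data is taken inside the sum in (\ref{eqn:bv}), so each step may be tested with different data. The FWI objective changes by an amount of order one over each interval of length $O(\lambda)$, when tested with data generated in that interval. For FWI, the sum can therefore be of order $1/\lambda$.

\section{Global Behaviour in Several Parameters}

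With several parameters there is no monotonicity, since descent may follow a winding valley. A topological argument takes its place. It holds the trial model fixed and moves the target around it.

\begin{lemma}
\label{lem:sign}
Let $J$ be $(\eta,\delta)$-reliable, $r>\delta$ and $\mathcal{B}(c,r)\subset\Omega^\circ$. Let $v\ne0$, and let $e\in D$ with $\|e\|\le\eta$. Then $c_*\mapsto\partial_vJ[c,s(c_*)+e]$ takes both positive and negative values on the sphere $|c_*-c|=r$.
\end{lemma}

\begin{proof}
For unit vectors $\theta\in\bR^n$ and $0\le t\le1$, consider
\[
\nabla J[\,c+tr\theta,\ s(c-(1-t)r\theta)+e\,].
\]
Trial model and target are a distance $r$ apart, so this vector is never zero. At $t=1$ the target is $c$. Keep it there, and move the trial model outward along its ray to the point $x(\theta)\in\partial\Omega$. The gradient remains nonzero; call its final value $g(\theta)$.

Let $y(\theta)$ be the point of $\Omega$ nearest to $x-g$. Since $x$ is not stationary, $y\ne x$. The projection inequality gives $g\cdot(x-y)\ge|x-y|^2>0$, so the segment from $g$ to $x-y$ avoids zero. Finally move $y$ along a straight line to $c$. It enters $\Omega^\circ$ at once, so it never meets $x$. The result is $x(\theta)-c$, a positive multiple of $\theta$.

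Thus the direction of $\nabla J[c,s(c-r\theta)+e]$, as a function of $\theta$, is homotopic to the identity map of the unit sphere. It is therefore surjective, and takes the values $\pm v/|v|$.
\end{proof}

The next lemma is a standard form of Bessel's inequality for nearly orthogonal vectors. It controls the cross terms between signal and noise.

\begin{lemma}
\label{lem:sphere}
Let $s$ be $(\epsilon,\ell)$-decorrelated, $\beta>\sqrt\epsilon$, and $u_1,\dots,u_m\in H$. Take more than $m/(\beta^2-\epsilon)$ concentric spheres in $\Omega$, with radii differing by at least $\ell$. On one of them, $|\ip{u_j}{s(c_*)}|\le\beta\|u_j\|$ for all $j$ and all $c_*$.
\end{lemma}

\begin{proof}
Suppose that the inequality fails for a given $u_j$ at points $c_1,\dots,c_N$ on distinct spheres. With suitable signs,
\[
N\beta\le\Big\|\sum_i\pm s(c_i)\Big\|\le(N+N^2\epsilon)^{1/2}.
\]
So each $u_j$ rules out at most $1/(\beta^2-\epsilon)$ spheres.
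\end{proof}

Fix $c$ and $v$. The derivative is a continuous quadratic polynomial on $D$:
\begin{equation}
\label{eqn:deriv}
P(d)=\partial_vJ[c,d]=B(d,d)+2b(d)+P(0).
\end{equation}
The symmetric form $B$ and the linear form $b$ are not assumed bounded on $H$. When they are, I use the same letters for the corresponding operator and vector.

\begin{theorem}
\label{thm:harnack}
Let $J$ be $(\eta,\delta)$-reliable and $s$ be $(\eta^2/64,\ell)$-decorrelated. Set $r=\delta+23\ell/\eta^2$, suppose that $\mathcal{B}(c,r)\subset\Omega^\circ$, and let
\[
X=\max_{|c_*-c|\le r}|\partial_vJ[c,s(c_*)]|.
\]
Then $B$ and $b$ are bounded on $H$, and
\begin{equation}
\label{eqn:harnack}
\tn{\partial_vJ[c,\cdot]}\le\frac{9X}{\eta^2},\qquad \|b\|\le\frac3\eta\|B\|.
\end{equation}
\end{theorem}

\begin{proof}
Take $\beta=\eta/4$, and the spheres about $c$ of radii $\delta+i\ell$, $1\le i\le\lceil22/\eta^2\rceil$. Since $1/(\beta^2-\eta^2/64)<22/\eta^2$, Lemma \ref{lem:sphere} applies with $m=1$.

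Suppose first that $B$ and $b$ are bounded. Given a unit vector $u\in D$, choose a sphere on which $|\ip{s}{Bu}|\le\beta\|B\|$. By Lemma \ref{lem:sign}, each of the two functions
\[
P(s\pm\eta u)=P(s)\pm2\eta\ip{s}{Bu}+\eta^2\ip{u}{Bu}\pm2\eta\ip{b}{u}
\]
takes both signs there. The last two terms are constant on the sphere, so
\[
\eta^2|\ip{u}{Bu}|+2\eta|\ip{b}{u}|\le X+\tfrac12\eta^2\|B\|.
\]
Taking suprema over $u$ gives
\begin{equation}
\label{eqn:Bb}
\|B\|\le2X/\eta^2,\qquad\|b\|\le X/\eta.
\end{equation}

In general, give $D$ the Hilbert norm $(\|d\|^2+\gamma\|d\|_D^2)^{1/2}$, with $\gamma>0$. Both forms are bounded in this norm, and its $\eta$-ball consists of admissible noise. Because $s(\Omega)$ is bounded in $D$, the inner products of noise-free data change by $O(\gamma)$. The count of spheres was strict, so it still suffices for small $\gamma$. Hence (\ref{eqn:Bb}) holds in the new norm. Letting $\gamma\to0$ proves it in $H$.

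For $\|d\|\le1$, comparison with $s(c)$ now gives
\[
|P(d)|\le X+2\|B\|+4\|b\|\le9X/\eta^2.
\]
For the second inequality, assume $b\ne0$, set $u=b/\|b\|$, and choose a sphere on which $|\ip{s}{u}|\le\beta$. There $P(s+\eta u)$ is somewhere negative and $P(s-\eta u)$ is somewhere positive. Since $\|s\pm\eta u\|\le2$, it follows that
\[
-4\|B\|+2(\eta-\beta)\|b\|+P(0)<0<4\|B\|-2(\eta-\beta)\|b\|+P(0).
\]
Therefore $3\eta\|b\|<8\|B\|$.
\end{proof}

The number $X$ is finite by continuity. So if $J$ does not depend on the wavelength, reliability for a single decorrelating wavelet bounds its gradient at $c$ for data of all wavelengths.

If $J$ is tuned to the wavelength, $X$ might grow as $\lambda\to0$. For homogeneous forms, there is nevertheless an analogue of the bound (\ref{eqn:bv}).

\begin{theorem}
\label{thm:path}
There are $\epsilon_0>0$ and $N_0$, depending only on $n$ and $\eta$, with the following property. Let $J[c,d]=\ip{d}{Q[c]d}$ be $(\eta,\delta)$-reliable, with $Q$ continuously differentiable in operator norm, and let $s$ be $(\epsilon_0,\ell)$-decorrelated.
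\begin{itemize}
\item[(a)] If $\mathcal{B}(c,\delta+N_0\ell)\subset\Omega^\circ$, then for every target with $|c_*-c|>\delta$ there is a direction $v$ for which
\[
-\partial_vJ[c,s(c_*)]>\frac{\eta^6}{32}\,\|\partial_vQ[c]\|.
\]
\item[(b)] If $\mathcal{B}(c_0,R+\delta+N_0\ell)\subset\Omega^\circ$, there is a smooth path $c(t)$ from $c_0$ to the sphere $|c-c_0|=R$ along which
\[
\int\Big\|\frac{d}{dt}Q[c(t)]\Big\|\,dt\le\frac{64M}{\eta^6}.
\]
\end{itemize}
\end{theorem}

No bound on the derivative of $Q$ is assumed, and for finite-dimensional data its continuity follows from differentiability of $J$.

\begin{proof}
Part (a) is proved in Appendix \ref{app:slope}. For (b), take $c_*\in\partial\Omega$ and put $\kappa=\eta^6/32$. At each $c\in\mathcal{B}(c_0,R)$, a multiple of the direction in (a) satisfies
\[
\partial_vJ[c,s(c_*)]+\kappa\|\partial_vQ[c]\|<-1.
\]
This condition is open in $c$ and convex in $v$. A partition of unity therefore gives a smooth vector field that satisfies it throughout the ball. Follow this field from $c_0$. Since $|J|\le M$, the curve reaches the boundary of the ball by time $2M$, and $\kappa\int\|dQ/dt\|\,dt\le2M$.
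\end{proof}

\section{Wavefield Reconstruction Inversion}

Let $s(c)$ be the data predicted by the known source, and let $S[c]$ map an additional source $g$ to data. Give $g$ any Hilbert norm, possibly depending on $c$, for which $S[c]$ is bounded. Allow also a regularizing term $\rho(c)$. The WRI objective is
\[
J[c,d]=\min_g\left(\|d-s(c)-S[c]g\|^2+\alpha^2\|g\|^2\right)+\rho(c).
\]
As \citet{vL19} and \citet{Sy20a} show, elimination of $g$ yields
\begin{equation}
\label{eqn:wri}
J[c,d]=\ip{d-s(c)}{W[c](d-s(c))}+\rho(c),
\end{equation}
with
\begin{equation}
\label{eqn:weight}
W[c]=\alpha^2(S[c]S[c]^T+\alpha^2I)^{-1}\ \ge\ \frac{\alpha^2}{\alpha^2+\|S[c]\|^2}\,I.
\end{equation}
The next theorem applies to (\ref{eqn:wri}) with any bounded symmetric weight. It also covers the version in which the strength of the source is fitted,
\[
\tilde J[c,d]=\min_{a\in\bR}\ip{d-as(c)}{W[c](d-as(c))}.
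\]

\begin{theorem}
\label{thm:wri}
(a) Suppose that the objective (\ref{eqn:wri}) satisfies the hypotheses of Theorem \ref{thm:harnack}, and that $s$ is differentiable at $c$ as a map into $H$. Then the form $\partial_vW[c]$ is bounded on $H$, and
\begin{equation}
\label{eqn:annih}
\|W[c]\,\partial_vs(c)\|\le\frac4\eta\,\|\partial_vW[c]\|.
\end{equation}
For (b) and (c), suppose that $W\ge wI>0$ and $\|s\|\ge\sigma>0$ on $\Omega$, and that $s$ is $(\sigma^2/2,\ell)$-decorrelated.

\noindent (b) If $n=1$ and the objective (\ref{eqn:wri}) is weakly $(\eta,\delta)$-reliable, then
\[
w\sigma^2\,\lfloor(c_{\max}-c_{\min}-2\delta)/\ell\rfloor\le16M/\eta^2.
\]
(c) If $\tilde J$ satisfies the hypotheses of Theorem \ref{thm:path}(b), then
\[
w\sigma^2\,\lfloor R/\ell\rfloor\le128\,\eta^{-6}\sup_c\|W[c]\|.
\]
\end{theorem}

\begin{proof}
(a) The quadratic part of $J$ is $W$, so $B=\partial_vW$, which is bounded by Theorem \ref{thm:harnack}. The linear part is $f=-Ws$. The operators $W[c]$ are uniformly bounded and weakly continuous in $c$, so the product rule applies and gives $b=-Bs(c)-W[c]\partial_vs(c)$. Now use the second inequality in (\ref{eqn:harnack}).

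(b) Let $|c'-c|=\ell$, $u=s(c')-s(c)$ and $P=J[c',\cdot]-J[c,\cdot]$. Then $\|u\|^2\ge\sigma^2$, and
\[
2w\sigma^2\le\ip{u}{(W[c]+W[c'])u}=P(s(c))-P(s(c'))\le2\tn{P}.
\]
Sum over consecutive steps of length $\ell$ and use (\ref{eqn:bv}).

(c) Write $\tilde J=\ip{d}{Qd}$, so that $0\le Q\le W$. If $|c'-c|\ge\ell$, the squared distance from $s(c)$ to the line spanned by $s(c')$ is at least $\sigma^2/2$. Hence
\[
\|Q[c']-Q[c]\|\ge\tilde J[c',s(c)]-\tilde J[c,s(c)]\ge w\sigma^2/2.
\]
Apply this to the points at which the path of Theorem \ref{thm:path} first reaches distances $0,\ell,2\ell,\dots$ from $c_0$.
\end{proof}

For wave data, $\|\partial_vs\|$ is typically of order $1/\lambda$. Inequality (\ref{eqn:annih}) then leaves two possibilities. Either the weight nearly annihilates the direction of $\partial_vs$, or it varies rapidly with $c$. A weight that is bounded below and independent of $\lambda$ can do neither.

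\begin{corollary}
\label{cor:wri}
Fix $\eta$, $\delta$, $v$, and a model $c$ with $\mathcal{B}(c,\delta)\subset\Omega^\circ$. Let the data $s_\lambda$ be differentiable at $c$ and $(\eta^2/64,\ell_\lambda)$-decorrelated, with $\ell_\lambda\to0$ and $\|\partial_vs_\lambda(c)\|\to\infty$ as $\lambda\to0$. Let the bounded operators $S[\cdot]$, the source norm and $\alpha>0$ be independent of $\lambda$. Let the WRI objective, with any regularizer $\rho_\lambda$, be differentiable. Then for every sufficiently small $\lambda$ there are a target and noise of norm at most $\eta$ for which this objective has a stationary point more than $\delta$ from the target.
\end{corollary}

\begin{proof}
Otherwise Theorem \ref{thm:wri}(a) applies along a sequence $\lambda\to0$. The right side of (\ref{eqn:annih}) is then finite and independent of $\lambda$. By (\ref{eqn:weight}), the left side tends to infinity.
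\end{proof}

If $T=SS^T$ is invertible and differentiable in norm, as in the example of \citet{Sy20a}, then $\alpha$ may depend on $\lambda$ too. Indeed (\ref{eqn:weight}) and (\ref{eqn:annih}) give $\|\partial_vs\|\le4\eta^{-1}\|T\|\,\|T^{-1}\|^2\|\partial_vT\|$ for every $\alpha$. Parts (b) and (c) deal with weights tuned to the wavelength in any way. When $\ell=O(\lambda)$, they force the lower bound $w$ to be $O(\lambda)$ relative to $M$ or to $\sup\|W\|$, respectively.

\section{Pseudodifferential Structure}

Return to the forms (\ref{eqn:form}), with $H=L^2(\bR^k)$ and $D=H^1(\bR^k)$. Assume that $G[c]$ is an isomorphism of both spaces, with bounds uniform in $c$, and that $G[c]d$ and its $c$-derivatives are continuous from $\Omega\times H^1$ to $L^2$. The one property of Fourier integral operators needed is a factorization of the derivative, of the kind used by \citet{Sy20b}:
\begin{equation}
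\label{eqn:gen}
\partial_jG[c]=(iP_j[c]+R_j[c])\,G[c],\qquad j=1,\dots,n.
\end{equation}
Here $R_j$ is uniformly bounded on $L^2$. The operator $P_j$ has a real Weyl symbol in the class $S^1_{1,0}$, continuous in $c$ and homogeneous of degree one for $|\xi|\ge1$. Denote by $p_c(x,\xi)\in\bR^n$ the vector of these symbols, extended homogeneously to $\xi\ne0$. It measures the sensitivity to the model of the phase of a wave packet at $(x,\xi)$.

For example, let $G[c]d=d\circ\phi_c$, where $\phi_c$ is a smooth family of diffeomorphisms equal to the identity outside a fixed compact set. The components of $p_c$ are $V_j(x)\cdot\xi$, with $V_j=(\nabla_x\phi_c)^{-1}\partial_j\phi_c$. If the span of the $V_j$ contains all affine vector fields on an open set, then $p_c$ is an injective immersion over that set. For $k=1$, a shift and a stretch suffice.

For $h>0$, let $\Op(\chi)$ be the operator with Weyl symbol $\chi(x,h\xi)$. All cutoffs $\chi$ are real, smooth and compactly supported in $\{\xi\ne0\}$. For $z=(x_0,\xi_0)$, define the wave packet
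\[
\varphi_z(x)=(\pi h)^{-k/4}\exp\left(i\xi_0\cdot x/h-|x-x_0|^2/2h\right).
\]
The pseudodifferential operator with anti-Wick symbol $a$ is defined, using the complex inner product, by
\begin{equation}
\label{eqn:aw}
\ip{u}{\Op^{\rm AW}(a)u}=(2\pi h)^{-k}\int a(z)\,|\ip{\varphi_z}{u}|^2\,dz.
\end{equation}

\begin{theorem}
\label{thm:psido}
Let $J[c,d]=\ip{G[c]d}{A[c]G[c]d}$, where $A[c]$ is symmetric and continuously differentiable in norm, with $\|A\|+\sum_j\|\partial_jA\|\le1$. Set $K(c)=\sum_j\tn{\partial_jJ[c,\cdot]}$.
\begin{itemize}
\item[(a)] If $J$ is $(\eta,\delta)$-reliable, $\mathcal{B}(c,\delta)\subset\Omega^\circ$, and $A[c]$ is bounded on $H^1$, then $K(c)<\infty$.
\item[(b)] Let $\Omega$ be a coordinate cube of side $L>2\delta$. Suppose that the one-parameter problem on each segment crossing $\Omega$ parallel to an axis is weakly $(\eta,\delta)$-reliable. Then the mean of $K$ over the concentric cube of side $L-2\delta$ is at most $16nM/(\eta^2(L-2\delta))$.
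\end{itemize}
Wherever $K(c)$ is finite, the following hold for $0<h\le1$.
\begin{itemize}
\item[(i)] If $p_c$ maps the supports of $\chi_1$ and $\chi_2$ to disjoint sets, then
\[
\|\Op(\chi_1)A[c]\Op(\chi_2)\|\le C(1+K(c))\,h.
\]
\item[(ii)] If $p_c$ is an injective immersion near the support of $\chi$, there is a real function $a_h$, bounded by $C$ and with Lipschitz constant at most $C(1+K(c))$, such that
\[
\|\Op(\chi)A[c]\Op(\chi)-\Op^{\rm AW}(a_h)\|\le C(1+K(c))\sqrt h.
\]
\end{itemize}
The constant $C$ is independent of $A$, $s$ and $h$. It is uniform over compact sets of models at which the condition on $p_c$ holds.
\end{theorem}

\begin{proof}
(a) Use the notation (\ref{eqn:deriv}), with $v$ the $j$th coordinate vector. Here $b=0$. For $s=s(c_*)$ and $u\in H^1$, equation (\ref{eqn:gen}) gives
\[
B(s,u)={\rm Re}\,\ip{iP_jGs}{AGu}+{\rm Re}\,\ip{AGs}{iP_jGu}+O(\|u\|).
\]
Both $Gs$ and $AGs$ lie in a bounded subset of $H^1$, and $P_j$ is symmetric. Hence $|B(s,u)|\le C_1\|u\|$ for all targets, with $C_1$ finite. Choose $r>\delta$ with $\mathcal{B}(c,r)\subset\Omega^\circ$. For $\|u\|=1$, Lemma \ref{lem:sign} shows that
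\[
B(s,s)+2\eta B(s,u)+\eta^2B(u,u)
\]
takes both signs as the target varies. Therefore $|B(u,u)|\le3C_1/\eta^2$.

(b) On a segment parallel to the $j$th axis, divide (\ref{eqn:incr}) by $c'-c$ and let $c'\to c$ with $d$ fixed. This gives $\tn{\partial_jJ}\le4\eta^{-2}g'$ at points more than $\delta$ from the ends. The integral over these points is at most $16M/\eta^2$. The function $\tn{\partial_jJ}$ is lower semicontinuous in $c$, so Fubini's theorem gives the bound on the mean.

Statements (i) and (ii) are proved in Appendix \ref{app:symbol}.
\end{proof}

Neither (a) nor (b) requires decorrelation. Under the hypotheses of Theorem \ref{thm:harnack}, the $H^1$ assumption in (a) can be dropped. Part (a) is intended for an operator $A$ that does not depend on wavelength, as in \citet{SS03}. In (b), $M$ is bounded in terms of $G$ alone, so $A$ may be redesigned for each wavelength without affecting the estimates.

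Statement (i) says that the objective cannot compare two events that respond differently to the model. Statement (ii) and equation (\ref{eqn:aw}) say that, for data localized by $\Op(\chi)$ after application of $G[c]$, it is a weighted integral of energy density in phase space, up to $O(\sqrt h)$. In that sense the objective is tomographic: it registers where the energy is and which way it travels.

\section{Discussion}

First, reliable objectives exist for every $n$. Let $s(c)=w_\lambda(x-c)$, where $w_\lambda$ has unit norm and support in $|x|\le\lambda$. Let $H$ be $L^2$ of a bounded subset of $\bR^n$ containing the supports of all these data. Take the smoothed geometric median objective
\[
J[c,d]=\int(\lambda^2+|x-c|^2)^{1/2}\,d(x)^2\,dx.
\]
For $|c-c_*|\ge5\lambda$, the derivative of the weight in the unit direction from $c_*$ to $c$ is at least $4/7$ on the support of $s(c_*)$, and at least $-1$ elsewhere. The derivative of $J$ is thus at least $\frac47(1-\eta)^2-\eta^2$, so $J$ is $(\frac13,5\lambda)$-reliable.

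A variant shows that the power $\eta^{-2}$ in Theorem \ref{thm:one} is sharp. Take $n=1$, $\eta\le1/3$, and an even weight $a(x-c)$ with $a(0)=0$, slope $1/(4\eta^2)$ on $(0,\eta^2)$, and slope $1$ beyond. Since $(1-\eta)^2>1/4$, the objective is $(\eta,\lambda)$-reliable. Its scale $M$ is bounded independently of $\eta$, while its variation is of order $\eta^{-2}$. The weight is Lipschitz and no smoother.

In fact more smoothness can be harmful. In the setting of Theorem \ref{thm:harnack}, suppose that $\mathcal{B}(c,r+\delta)\subset\Omega^\circ$, and let
\[
\omega(t)=\sup\{|\nabla J[c',d]-\nabla J[c,d]|:\ |c'-c|\le t,\ d\in D,\ \|d\|\le1\}.
\]
For each target within $r$ of $c$, the noise-free objective has an interior minimizer within $r+\delta$ of $c$, where its gradient vanishes. So for $|v|=1$,
\[
\tn{\partial_vJ[c,\cdot]}\le9\eta^{-2}\,\omega(r+\delta).
\]
Suppose that $\delta$ and $\ell$ tend to zero with $\lambda$ while $\eta$ stays fixed. If the gradients have a common modulus of continuity, they must then tend to zero. Accuracy on the scale of a wavelength, at a fixed noise level, thus calls for a corner in the limiting objective.

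In particular, the $O(\lambda)$ error bound stated as Theorem 5 of the preprint \citet{Sy21} cannot hold with fixed penalty weight and unrestricted noise. This can also be seen directly. A second pulse of small relative size $\eta$, at a fixed delay, moves the minimizer of that smooth objective by an amount of order $\eta^2$, however short the wavelet. The noise-free bound in that paper is unaffected.

Second, Corollary \ref{cor:wri} leaves room for a version of WRI that gives up the known source, and one exists in the example of \citet{Sy20a}. Let the extended source occupy the interval between source and receiver, of length $L$, and restrict it to $t\ge0$. The formula for $S[c]$ in that paper then shows that $S[c]S[c]^T$ is multiplication by $\min(L,ct)/(4c^2)$. Hence
\[
\min_g\left(\|d-S[c]g\|^2+\alpha^2c^{-3/2}\|g\|^2\right)
=\int\left(1+\frac{\min(L,ct)}{4\alpha^2\sqrt c}\right)^{-1}d(t)^2\,dt.
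\]
For each $t$, the weight decreases for $c<L/t$ and increases for $c>L/t$. Its slope is bounded on the recording interval, and bounded away from zero on the supports of the noise-free data. As in the first example, this objective is reliable with $\delta=O(\lambda)$ and some $\eta>0$ independent of $\lambda$.

Third, the noise cannot be dispensed with. For $n=1$ and $s(c)=w_\lambda(x-c)$, take $W[c]=1+(x-c)^2$ and $\rho=0$ in (\ref{eqn:wri}). This weight is smooth and bounded below, yet for noise-free data all stationary points lie within $2\lambda$ of the target. The noise considered here is arbitrary, so it may be coherent, as unmodeled arrivals are. The theorems make no claim about random white noise.

Finally, there are limits to the scope of these results. When $n>1$, the spurious stationary points of Corollary \ref{cor:wri} are not shown to be minima. Decorrelation can fail when a parameter affects only part of the data, although Theorems \ref{thm:one} and \ref{thm:psido} still apply. The embedding condition in Theorem \ref{thm:psido}(ii) fails for pure time shifts, which commute with every convolution. Objectives that are not quadratic in the data, such as those of \citet{WG16} and \citet{EFY16}, are not covered. The conditions derived are necessary, and are not claimed to be sufficient.

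\section{Conclusion}

Smoothness has served as a guide in the design of objectives for waveform inversion, on the expectation that it is tied to freedom from cycle-skipping. For quadratic objectives that tolerate noise, and under the hypotheses stated above, freedom from cycle-skipping does imply first-order regularity, uniformly over the data. That much regularity forces asymptotically pseudodifferential structure wherever the kinematics satisfy the embedding condition.

The failure of WRI in one 1D example reflects a general obstruction. For noisy, decorrelating data of short wavelength, WRI with a known source has spurious stationary points in any dimension, and for every fixed choice of source norm with a bounded modeling operator. A fixed weight can remove them only by degenerating on the variations of the predicted data.

\appendix

\section{A Lower Bound for the Gradient}
\label{app:slope}

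This appendix proves Theorem \ref{thm:path}(a). The plan is to show that a small gradient could be cancelled exactly, by noise assembled from the data of other models. Set
\[
m_0=(9/\eta^4)^n,\qquad\beta=\frac{\eta^6}{96m_0},\qquad\epsilon_0=\beta^2/2,
\]
and take an integer $N_0>2(m_0+1)^2/\beta^2$. Lemma \ref{lem:sphere} then applies to the spheres about $c$ of radii $\delta+i\ell$, $1\le i\le N_0$, for any list of at most $(m_0+1)^2$ vectors.

Write $B_v=\partial_vQ[c]$. By Lemma \ref{lem:sign}, $B_v\ne0$ for $v\ne0$, so $|v|_c=\|B_v\|$ is a norm on $\bR^n$. Let $|\cdot|_*$ be the dual norm. Define a symmetric bilinear map $F$ with values in $\bR^n$ by $F(d,d')\cdot v=\ip{d}{B_vd'}$. Then $\nabla J[c,d]=F(d,d)$ and $|F(d,d')|_*\le\|d\|\|d'\|$. With $s_0=s(c_*)$, the claim is that $|F(s_0,s_0)|_*>\eta^6/32$.

\medskip\noindent{\em Step 1: noise-free data give a definite slope in every direction.}
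Let $|v|_c=1$, and set $\mu(v)=\sup_{\|u\|\le1}(-\ip{u}{B_vu})$. One of $\mu(v),\mu(-v)$ equals 1. Choose $u\in D$ with $\|u\|\le1$ and $-\ip{u}{B_vu}\ge\mu(v)-\beta$. On a sphere where $|\ip{s}{B_vu}|\le\beta$, Lemma \ref{lem:sign} gives a data vector $s$ with $\ip{s+\eta u}{B_v(s+\eta u)}>0$. Therefore
\[
\ip{s}{B_vs}>\eta^2\mu(v)-3\beta.
\]
The same inequality for $-v$ implies $\mu(v)>\eta^2\mu(-v)-3\beta$. So $\mu(v)\ge\eta^2-3\beta$ in either case, and
\begin{equation}
\label{eqn:step1}
\ip{s}{B_vs}\ge\eta^4-6\beta\ge\eta^4/2.
\end{equation}
Only the vector $B_vu$ has been used in choosing the sphere. Others may be added to the list.

\medskip\noindent{\em Step 2: selection of data with small cross terms.}
Let $v_1,\dots,v_m$ be an $\eta^4/4$-net of the unit sphere of $|\cdot|_c$. By comparison of volumes, one can take $m\le m_0$. Choose $s_1,\dots,s_m$ in turn, so that $s_i$ satisfies (\ref{eqn:step1}) for $v_i$, and
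\[
|\ip{s_i}{s_j}|\le\beta,\qquad|\ip{s_i}{B_{v_l}s_j}|\le\beta\qquad(0\le j<i,\ 1\le l\le m).
\]
Each choice involves at most $m(m+1)+1$ vectors. The net property gives $|F(s_i,s_j)|_*\le2\beta$ for $i\ne j$. It also gives $\max_{i\ge1}F(s_i,s_i)\cdot v\ge\eta^4/4$ whenever $|v|_c=1$. So the convex hull of the points $F(s_i,s_i)$, $i\ge1$, contains the ball
\[
Y=\{y:|y|_*\le\eta^4/4\}.
\]

\medskip\noindent{\em Step 3: exact cancellation.}
Triangulate this convex hull using its vertices. Barycentric coordinates give continuous functions $t_i\ge0$ on $Y$, with $\sum t_i=1$ and $\sum t_i(y)F(s_i,s_i)=y$. Define
\[
e(y)=\frac\eta2\sum_{i=1}^m\sqrt{t_i(y)}\,s_i.
\]
Since $\sum\sqrt{t_i}\le\sqrt m$, this noise is admissible: $\|e(y)\|^2\le\frac14\eta^2(1+m\beta)\le\eta^2$. Expanding,
\[
\nabla J[c,s_0+e(y)]=F(s_0,s_0)+\frac{\eta^2}{4}y+E(y),
\]
where $E$ is continuous and $|E(y)|_*\le2\sqrt m\,\beta+m\beta/2\le\eta^6/32$.

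Suppose that $|F(s_0,s_0)|_*\le\eta^6/32$. Then
\[
y\mapsto-\frac4{\eta^2}\left(F(s_0,s_0)+E(y)\right)
\]
maps $Y$ into itself, and has a fixed point by Brouwer's theorem. There $\nabla J[c,s_0+e(y)]=0$. As $|c-c_*|>\delta$, this contradicts reliability. \qed

\section{From Commutators to Symbols}
\label{app:symbol}

This appendix proves statements (i) and (ii) of Theorem \ref{thm:psido}. The argument is a first-order counterpart of the characterizations of \citet{Be77} and \citet{Co79}. Its final step, averaging over phase space translations, is a standard device \citep{We84}. Operators on real data are extended to complex data by linearity. Fix $c$, omit it from the notation, and put $K_1=1+K(c)$. It is enough to treat small $h$.

For $u=Gd\in H^1$, equation (\ref{eqn:gen}) gives
\[
\partial_jJ[c,d]=2\,{\rm Re}\,\ip{Au}{iP_ju}+O(\|u\|^2).
\]
By polarization, the commutator $P_jA-AP_j$, regarded as a form on $H^1$, is therefore bounded in $L^2$ by $CK_1$.

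If $a$ is supported in a fixed compact subset of $\{\xi\ne0\}$, the symbols $a(x,h\xi)$ are bounded in $S^0_{1,0}$. The composition and $L^2$ boundedness theorems \citep[Chapter 18]{Ho85} and the homogeneity of $p_j$ give, for some fixed $m$,
\begin{gather*}
\|\Op(a)\|\le C\|a\|_{C^m},\\
\|hP_j\Op(a)-\Op(p_ja)\|+\|\Op(a)hP_j-\Op(p_ja)\|\le Ch\|a\|_{C^m}.
\end{gather*}
The operators $\Op(a)$ have Schwartz kernels, so the products below are well defined.

For $\theta\in\bR^n$ and $0\le t\le1$, set
\[
a_t=\chi_1e^{it\theta\cdot p},\qquad b_t=\chi_2e^{i(1-t)\theta\cdot p},\qquad\Phi(t)=\Op(a_t)A\Op(b_t).
\]
By the preceding estimates,
\[
\Phi'(t)=ih\sum_j\theta_j\Op(a_t)(P_jA-AP_j)\Op(b_t)+O\big(h(1+|\theta|)^{2m+1}\big).
\]
Hence $\|\Phi(1)-\Phi(0)\|\le CK_1h(1+|\theta|)^{2m+1}$. Integration against the Fourier transform of a function $F\in C_0^\infty(\bR^n)$ yields
\begin{equation}
\label{eqn:commute}
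\|\Op(\chi_1F(p))\,A\,\Op(\chi_2)-\Op(\chi_1)\,A\,\Op(\chi_2F(p))\|\le C_FK_1h.
\end{equation}
For (i), take $F=1$ near $p({\rm supp}\,\chi_1)$ and $F=0$ near $p({\rm supp}\,\chi_2)$.

For (ii), set $A_\chi=\Op(\chi)A\Op(\chi)$. The map $p$ embeds a neighborhood of the support of $\chi$. So each coordinate function $l=x_i$ or $\xi_i$ equals $F(p)$ near that support, for some $F\in C_0^\infty$. Both $\Op(l)\Op(\chi)$ and $\Op(\chi)\Op(l)$ equal $\Op(l\chi)+O(h)$. Thus (\ref{eqn:commute}) gives
\[
\|[\Op(l),A_\chi]\|\le CK_1h.
\]
For $z=(x_0,\xi_0)$, let $T_z=\exp(i\Op(\xi_0\cdot x-x_0\cdot\xi)/h)$. This unitary operator translates Weyl symbols by $z$ under conjugation, and $T_z\varphi_0$ equals $\varphi_z$ up to a phase. Differentiation of $T_{tz}A_\chi T_{tz}^*$ with respect to $t$ gives
\begin{equation}
\label{eqn:transl}
\|T_zA_\chi T_z^*-A_\chi\|\le CK_1|z|.
\end{equation}

Define $a_h(z)=\ip{\varphi_z}{A_\chi\varphi_z}$. This function is real and bounded by $\|A_\chi\|\le C$. By (\ref{eqn:transl}), it has Lipschitz constant at most $CK_1$. Write $A_\chi=\Op(\sigma)$, and let $\gamma(z)=(\pi h)^{-k}e^{-|z|^2/h}$. The standard identities $a_h=\sigma*\gamma$ and $\Op^{\rm AW}(a)=\Op(a*\gamma)$ \citep[Chapter 2]{Fo89} show that
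\[
\Op^{\rm AW}(a_h)=\int T_zA_\chi T_z^*\,(\gamma*\gamma)(z)\,dz.
\]
The probability density $\gamma*\gamma$ has first absolute moment $O(\sqrt h)$, so (\ref{eqn:transl}) gives the estimate in (ii).

It remains to check uniformity in $c$. The function $F$ used for (i) serves for all nearby models. For (ii), let $\Pi$ be a smooth left inverse of $p_c$ near the support of $\chi$. For $c'$ near $c$, the map $\Pi\circ p_{c'}$ is close to the identity there, with all its derivatives bounded. Then $(\Pi\circ p_{c'})^{-1}\circ\Pi$, suitably cut off, supplies the functions $F$ for $c'$ with uniform bounds. Compactness completes the proof. \qed

\end{document}
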